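\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem*{condR}{Condition R}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\dd}{\,\mathrm{d}d}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}

\title{\textbf{A Short Proof of Identification in High-Frequency
Event Study Regressions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
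\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{CM}: under
separability and relative exogeneity, the slope of a high-frequency
event study regression identifies a convex average of marginal causal
effects. The proof takes the expectation of one pointwise identity and
applies the Cauchy--Schwarz inequality. The identity involves a
nonnegative kernel, familiar from Stein's method, which delivers the
weights, their sign and their total mass together. The inequality
replaces the structural analysis of the selection bias. As a result,
the proof needs no auxiliary lemma and makes no use of the independence
of the shocks. The same argument covers shrinking background noise and
extends to nonseparable outcomes.
\end{abstract}

\section{Introduction}

A high-frequency event study regresses the change in an outcome on the
change in a policy variable over a short window around an announcement.
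The policy variable may be endogenous however short the window is, so
the causal meaning of the slope requires an argument. \citet{CM},
henceforth CM, supplied one. Their Theorem 1 splits the slope into a
convex average of marginal causal effects (MCEs) and a selection bias.
Their main identification result, Theorem 2, shows that the bias
vanishes when the variance of the policy shock dominates that of the
other variables, a condition they call \textit{relative exogeneity}.

The proof in CM has four parts. It integrates the MCE from the lower end
of the support, signs the resulting weights through a conditional
expectation, and finds their total mass by a further computation. A
lemma then substitutes the reduced form into the bias and uses
independence of the shocks to remove the term containing the policy
shock.

In this paper we prove both theorems in two steps. First, we integrate
the MCE from the \textit{mean} of the policy variable $X$. Each
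realization then contributes a weight function whose graph is a square
standing on the segment from $\E(X)$ to $X$. The regression weights are
the average of these squares. They are therefore nonnegative, and their
total mass is the expected area, $\Var(X)$, which is normalized to one.
Second, the remainder is the covariance of the background noise with a
variable of unit variance, divided by the standard deviation of the
policy. It is small whatever the dependence among the shocks.

Both tools are classical. The square is the kernel behind the
$K$-function of Stein's method [cf.\ \citet[Section 2.3]{CGS}], and the
bound is that of Wold's proximity theorem [cf.\ \citet{WF} and
\citet{Fisher}]. Our contribution is to show that the two together prove
the whole identification theorem, so that its structural lemma, and the
assumption on the shocks that supports it, can be discarded.

Section \ref{Section: Identification} states the conditions and results
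and compares the argument with earlier ones. Section
\ref{Section: Conclusions} concludes. The proofs are in Appendix
\ref{Section: Proofs}. Appendix \ref{Section: Boundary}, on which they
do not depend, settles boundary cases that the wording of CM's
assumptions admits but their proof does not treat.

\section{Identification in High-Frequency Event Studies}
\label{Section: Identification}

Section \ref{Subsection: Conditions} recalls the framework and Section
\ref{Subsection: Results} gives the results. We discuss earlier work in
Section \ref{Subsection: Literature}, and what the argument yields under
weaker conditions in Section \ref{Subsection: Robustness}.

\subsection{Event Study Design and Identification Conditions}
\label{Subsection: Conditions}

Fix a date $t$ in the policy sample $\mathbf{P}$. The outcome $Y_t$ and
the policy variable $D_t$ satisfy
\[
Y_t=\varphi_Y(D_t,Z_t,u_t,t)\qquad\text{and}\qquad
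D_t=\varphi_D(Y_t,Z_t,e_t,t),
\]
where $Z_t$ collects unobserved factors, $u_t$ is the outcome shock and
$e_t$ is the policy shock. The potential outcome is
$Y_t(d)=\varphi_Y(d,Z_t,u_t,t)$. The estimand is
\[
\beta_{\mathrm{ES},t}=\Cov(Y_t,D_t)/\sigma_{D,t}^2,\qquad
\sigma_{D,t}^2=\Var(D_t),
\]
which presupposes $0<\sigma_{D,t}<\infty$ and $\E|Y_t|<\infty$. Let
$\tD_t=D_t/\sigma_{D,t}$, $\tY_t=Y_t/\sigma_{D,t}$ and
$\tY_t(d)=Y_t(\sigma_{D,t}d)/\sigma_{D,t}$.\footnote{CM leave the
rescaling of the argument implicit. It is what gives
$\tY_t=\tY_t(\tD_t)$, the identity with which their proof begins.}
We list the assumptions of CM with their original numbering.

\begin{assumption}\label{A1}
(Separable outcome) $Y_t(d)=\varphi_{Y,D}(d,t)+U_t$, where
$U_t=\varphi_{Y,u}(Z_t,u_t,t)$.
\end{assumption}

\begin{assumption}\label{A2}
(Separable reduced form) $D_t=S_t+V_t$, where $S_t=g_{D,e}(e_t,t)$ and
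$V_t=g_{D,u}(Z_t,u_t,t)$.
\end{assumption}

\begin{assumption}\label{A3}
(Shocks) The shocks $u_t$ and $e_t$ are centered and serially
uncorrelated. Each is independent of the other, and each is independent
of $Z_t$.
\end{assumption}

\begin{assumption}\label{A4}
(Relative exogeneity) (i) $\sigma_{e,t}^2=\Var(e_t)\to\infty$;
(ii) $\Var(S_t)$ increases to infinity with $\sigma_{e,t}^2$;
(iii) $\E(U_t^2)$ and $\E(V_t^2)$ are finite.
\end{assumption}

\begin{assumption}\label{A5}
(Support) $\tD_t$ takes values in $\mathbf{D}=[\dl,\du]$, where
$\dl<\du$.
\end{assumption}

\begin{assumption}\label{A6}
(Smoothness) $\tY_t(\cdot)$ has a continuous derivative on $(\dl,\du)$.
\end{assumption}

The law of the background noise $(U_t,V_t)$ is held fixed as
$\sigma_{e,t}^2$ varies.\footnote{In Assumption \ref{A4}(ii) CM write
only ``increasing'', but their Lemma A.1 uses divergence, and divergence
is needed. If $Z_t$ and $e_t/\sigma_{e,t}$ are independent fair signs,
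$D_t=\tanh(e_t)+Z_t$ and $Y_t=Z_t$, then the policy has no effect and
yet $\beta_{\mathrm{ES},t}\to1/2$.}
We write $\sd(\cdot)$ for the standard deviation and
$\sigma_{U,t}=\sd(U_t)$. The causal parameter is the weighted average
of MCEs
\begin{equation}\label{Eq: theta}
\theta_t=\int_{\mathbf{D}}\frac{\partial\tY_t(d)}{\partial d}\,
\E(H_t(d))\dd,\qquad
H_t(d)=\mathbf{1}\{d\le\tD_t\}(\tD_t-\E(\tD_t)).
\end{equation}
CM apply the fundamental theorem of calculus and Fubini's theorem on the
closed interval $\mathbf{D}$. We make explicit the part of this
regularity that we use.

\begin{condR}
The integral in \eqref{Eq: theta} is a finite Lebesgue integral, and
$\tY_t(\cdot)$ is continuous at any endpoint of $\mathbf{D}$ that is an
atom of $\tD_t$.
\end{condR}

The first clause says that $\theta_t$ is defined. The second excludes a
jump that moves the regression slope but is invisible to the derivative.
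Nothing is lost by imposing Condition R, since Appendix
\ref{Section: Boundary} determines exactly when the conclusions hold
without it.

\subsection{Identification Results}\label{Subsection: Results}

The first result is the decomposition in Theorem 1 of CM, together with
a bound on the bias.

\begin{thm}\label{Theorem: Decomposition}
Let Assumptions \ref{A1}, \ref{A5}, \ref{A6} and Condition R hold, with
$\E(U_t^2)<\infty$.

(i) We have $\E(H_t(d))\ge0$, $\int_{\mathbf{D}}\E(H_t(d))\dd=1$ and
\[
\beta_{\mathrm{ES},t}=\theta_t+\Delta_t,\qquad\text{where}\qquad
\Delta_t=\Cov(\tY_t(\dl),\tD_t)\qquad\text{and}\qquad
|\Delta_t|\le\frac{\sigma_{U,t}}{\sigma_{D,t}}.
\]

(ii) Suppose also that Assumption \ref{A2} holds with square-integrable
summands, that $e_t$ is independent of $(Z_t,u_t)$, and that
$\Var(S_t)$ is nondecreasing in $\sigma_{e,t}^2$. Then $|\Delta_t|$ is
nonincreasing in $\sigma_{e,t}^2$.
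\end{thm}

Part (ii) is the monotonicity claim of CM, under the hypotheses that
their proof uses.\footnote{Their proof reads Assumption \ref{A3} as
independence of $e_t$ from the pair $(Z_t,u_t)$. Example
\ref{Example: Pairwise} shows that the claim fails under the pairwise
reading. Their Assumption 7 has $\E(S_t^2)$ ``decreasing'' in
$\sigma_{e,t}^2$, which we take to be a misprint: for centered $S_t$ it
would reverse the conclusion, by \eqref{Eq: exact bias}.}
It plays no role in the main theorem, which follows from part (i).

\begin{thm}\label{Theorem: Identification}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A4}--\ref{A6} and Condition R
hold. Then the weights $\E(H_t(d))$ are nonnegative and integrate to
one, and $\beta_{\mathrm{ES},t}-\theta_t\to0$ as
$\sigma_{e,t}^2\to\infty$. In particular,
\[
\beta_{\mathrm{ES},t}\to\lim_{\sigma_{e,t}^2\to\infty}
\int_{\mathbf{D}}\frac{\partial\tY_t(d)}{\partial d}\,\E(H_t(d))\dd
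\]
whenever the limit on the right exists.
\end{thm}

This is Theorem 2 of CM with Assumption \ref{A3} removed. Assumptions
\ref{A2} and \ref{A4} serve only to give
$\sigma_{U,t}/\sigma_{D,t}\to0$, and can be replaced by that condition.
For example, it holds when $\Var(S_t)>0$ is fixed and $\E(U_t^2)$ and
$\E(V_t^2)$ tend to zero. Thus the shrinking-noise version in Appendix B
of CM needs no separate lemma.

\subsection{Relation to the Literature}\label{Subsection: Literature}

The representation of a regression slope as an average derivative is due
to \citet{Yitzhaki}. \citet{RS} brought it to potential outcomes in time
series, and CM follow their integration from the end of the support. In
probability the weights are known as the zero-bias density of
\citet[Lemma 2.1]{GR}. \citet[Proposition 1]{KPM} established the
representation for locally absolutely continuous regression functions
and unbounded supports, with the same integrability requirement as in
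Condition R. \citet[Lemma 2.1]{Vianna} gave a recent proof that
integrates from the origin and treats the two half-lines in turn.
Writing the weights as the mean of a single nonnegative kernel is
standard in Stein's method [cf.\ \citet{CGS}]. We borrow that device and
claim no new proof of Yitzhaki's formula itself.

These results do not deal with the selection bias. In linear models,
\citet{WF} and \citet{Fisher} studied the principle that least squares
has little bias when the disturbance is small relative to the regressor,
and \citet{RigobonSack} made the corresponding observation for event
studies. In the nonparametric event study model, the only treatment of
the bias known to us is Lemma A.1 of CM.

The shortest route previously available thus combines one of the proofs
of Yitzhaki's formula with that lemma. Relative to it, our proof drops
the expansion of the bias in the reduced form and the independence
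argument. Relative to CM, it also drops the separate computations of the
sign and the mass of the weights. The original proof is already
elementary, so the saving is modest in absolute terms, but little is
left to remove. Apart from exchanging an integral and an expectation, we
use the fundamental theorem of calculus and the Cauchy--Schwarz
inequality. Theorem \ref{Theorem: Decomposition}(i) reduces to the
former when $U_t=0$ and $D_t$ takes two values, and to the latter when
$\varphi_{Y,D}=0$.

\subsection{Robustness to Dependence and Nonseparability}
\label{Subsection: Robustness}

Dispensing with independence matters even under Assumption \ref{A3},
which as worded gives only pairwise independence.

\begin{example}\label{Example: Pairwise}
Let $Z_t$ and $u_t$ be independent fair signs, drawn independently over
$t$. For $s>0$ set $e_t=sZ_tu_t$, $D_t=e_t+Z_t$ and
$Y_t=U_t=Z_t-Z_tu_t$. Assumptions \ref{A1}--\ref{A6} hold as
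$s\to\infty$, with $\mathbf{D}=[-2,2]$ and $\theta_t=0$. The covariance
that Lemma A.1 of CM sets to zero is here $\Cov(U_t,S_t)=-s$, and
\[
\Delta_t=\frac{1-s}{1+s^2}.
\]
So $|\Delta_t|$ is not monotone in $s$, but it tends to zero, as Theorem
\ref{Theorem: Identification} requires. It does so at the rate
$\sigma_{D,t}^{-1}$ of our bound. Joint independence gives the faster
rate $\sigma_{D,t}^{-2}$; see \eqref{Eq: exact bias}.
\end{example}

The argument also shows what separability is for. Define the kernel
\begin{equation}\label{Eq: kernel}
K_t(d)=(\tD_t-\E(\tD_t))
\bigl(\mathbf{1}\{d\le\tD_t\}-\mathbf{1}\{d\le\E(\tD_t)\}\bigr).
\end{equation}
Unlike $H_t(d)$, it is nonnegative for every realization, so it can also
serve as a weight for random MCEs.

\begin{cor}\label{Corollary: Nonseparable}
Let Assumptions \ref{A5} and \ref{A6} hold, with $\tY_t(\cdot)$
continuous on $\mathbf{D}$. Suppose that $Y_t(\E(D_t))$ has finite
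variance and that
$\E\int_{\mathbf{D}}|\partial\tY_t(d)/\partial d|K_t(d)\dd<\infty$.
Then $K_t\ge0$, $\E\int_{\mathbf{D}}K_t(d)\dd=1$ and
\[
\left|\beta_{\mathrm{ES},t}-\E\int_{\mathbf{D}}
\frac{\partial\tY_t(d)}{\partial d}K_t(d)\dd\right|
\le\frac{\sd(Y_t(\E(D_t)))}{\sigma_{D,t}}.
\]
\end{cor}

When the right-hand side is small, the slope is close to a convex
average of MCEs even without separability. The weights may then be
correlated with the effects. Assumption \ref{A1} makes the effects
nonrandom, which reduces this average to $\theta_t$.

\section{Conclusions}\label{Section: Conclusions}

The identification theorem of CM follows from expanding the outcome
around the mean policy and bounding the remainder by the
Cauchy--Schwarz inequality. Given a separable outcome, the distance from
the regression slope to the causal parameter is at most the ratio of the
standard deviation of the noise to that of the policy, regardless of how
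the policy is determined. We have not considered CM's results on
estimation and inference, for which the faster decay of the bias under
joint independence remains relevant.

\newpage
\appendix
\begin{center}
{\LARGE\textbf{Supplemental Appendix}}
\end{center}

\section{Mathematical Proofs}\label{Section: Proofs}

We suppress $t$ and write $X=\tD$, $\mu=\E(X)$ and
$m(d)=\partial\tY(d)/\partial d$. Since $\Var(X)=1$, we have
$\mu\in(\dl,\du)$ and $\beta_{\mathrm{ES}}=\E[(X-\mu)\tY(X)]$.

\subsection{Proof of Theorem \ref{Theorem: Decomposition}}

(i) The kernel $K(d)$ in \eqref{Eq: kernel} equals $|X-\mu|$ on the
segment between $\mu$ and $X$, and zero elsewhere. Also
$\E(K(d))=\E(H(d))$, because $\E(X-\mu)=0$. Hence $\E(H(d))\ge0$ and, by
Tonelli's theorem, $\int_{\mathbf{D}}\E(H(d))\dd=\E[(X-\mu)^2]=1$.

By Assumption \ref{A1}, $m$ is nonrandom, so Tonelli's theorem and
Condition R give $\E\int|m|K=\int|m|\,\E(H)<\infty$. Thus, almost
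surely, $m$ is integrable on the segment, and $\tY(\cdot)$ is continuous
at its ends by Assumption \ref{A6} and Condition R. The fundamental
theorem of calculus yields
\begin{equation}\label{Eq: identity}
(X-\mu)\tY(X)=\int_{\mathbf{D}}m(d)K(d)\dd+(X-\mu)\tY(\mu).
\end{equation}
Taking expectations and using Fubini's theorem,
$\beta_{\mathrm{ES}}=\theta+\Cov(\tY(\mu),X)$. Both $\tY(\mu)$ and
$\tY(\dl)$ differ from $U/\sigma_D$ by constants, so this covariance is
$\Delta=\Cov(U,X)/\sigma_D$. By the Cauchy--Schwarz inequality,
$|\Delta|\le\sigma_U/\sigma_D$.

(ii) Since $S$ is independent of $(U,V)$,
\begin{equation}\label{Eq: exact bias}
\Delta=\frac{\Cov(U,D)}{\Var(D)}=\frac{\Cov(U,V)}{\Var(S)+\Var(V)},
\end{equation}
and only $\Var(S)$ varies with $\sigma_e^2$. $\square$

\subsection{Proof of Theorem \ref{Theorem: Identification}}

By the triangle inequality, $\sigma_D\ge\sd(S)-\sd(V)\to\infty$. Theorem
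\ref{Theorem: Decomposition}(i) gives the properties of the weights and
$|\beta_{\mathrm{ES}}-\theta|\le\sigma_U/\sigma_D\to0$. $\square$

\subsection{Proof of Corollary \ref{Corollary: Nonseparable}}

The properties of $K$ do not involve Assumption \ref{A1}. By hypothesis
$\int|m|K<\infty$ almost surely, so \eqref{Eq: identity} holds for
almost every realization. Take expectations and use
$|\Cov(\tY(\mu),X)|\le\sd(\tY(\mu))=\sd(Y(\E(D)))/\sigma_D$. $\square$

\section{Identification Without Regularity at the Boundary}
\label{Section: Boundary}

Assumption \ref{A6} allows $\tY(\cdot)$ to jump, oscillate or diverge at
the ends of $\mathbf{D}$. Here we drop Condition R and ask only that
$\theta$ exist as an improper integral. We keep the notation of Appendix
\ref{Section: Proofs}, and let $\mathbf{A}$ be the set of endpoints
$c\in\{\dl,\du\}$ with $\Prob(X=c)>0$.

\begin{prop}\label{Proposition: Boundary}
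Let Assumptions \ref{A1}, \ref{A5} and \ref{A6} hold with
$\E(U^2)<\infty$, and let the integral in \eqref{Eq: theta} converge,
possibly only conditionally, at both endpoints. Then the jump
$j(c)=\tY(c)-\lim_{d\to c}\tY(d)$ exists and is finite for each
$c\in\mathbf{A}$, and
\[
\beta_{\mathrm{ES}}=\theta+\Delta+B,\qquad
B=\sum_{c\in\mathbf{A}}(c-\mu)\,\Prob(X=c)\,j(c).
\]
\end{prop}

\noindent\textit{Proof.} Let $f(d)=\tY(d)-U/\sigma_D$, which is
nonrandom, and $w(d)=\E(K(d))$. Then $\E|f(X)|<\infty$ and
$\beta_{\mathrm{ES}}-\Delta=\E[(X-\mu)f(X)]$.

Let $c\in\mathbf{A}$. On the open segment between $\mu$ and $c$, the
function $w$ is monotone and at least $|c-\mu|\Prob(X=c)>0$. Abel's test
applied to $m=(mw)\cdot(1/w)$ shows that $\int_\mu^c m$ converges, so
$j(c)$ exists and is finite. Replacing $f(c)$ by $\lim_{d\to c}f(d)$ for
each $c\in\mathbf{A}$ leaves $\theta$ unchanged and subtracts $B$ from
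$\E[(X-\mu)f(X)]$. It remains to show that $\theta=\E[(X-\mu)f(X)]$ when
$f$ is continuous at the points of $\mathbf{A}$.

Choose $a_n\in(\dl,\dl+1/n)$ and $b_n\in(\du-1/n,\du)$ at which $|f|$ is
within one of its infimum over the respective interval. For large $n$
these intervals lie on opposite sides of $\mu$. Let
$X_n=\min\{\max\{X,a_n\},b_n\}$. By this choice and continuity at the
points of $\mathbf{A}$, almost surely $|f(X_n)|\le|f(X)|+1$ and
$f(X_n)\to f(X)$. As $m$ is bounded on $[a_n,b_n]$,
\[
\int_{a_n}^{b_n}m(d)w(d)\dd=\E\int_{a_n}^{b_n}m(d)K(d)\dd
=\E[(X-\mu)(f(X_n)-f(\mu))].
\]
The left side tends to $\theta$. Since $X$ is bounded, the right side
tends to $\E[(X-\mu)f(X)]$ by dominated convergence. $\square$

\medskip

The properties of the weights and of $\Delta$ in Theorem
\ref{Theorem: Decomposition} do not depend on Condition R. Without that
condition, therefore, the decomposition holds if and only if $B=0$, and
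$\beta_{\mathrm{ES}}-\theta\to0$ under relative exogeneity if and only
if $B\to0$. Because $|c-\mu|\Prob(X=c)\le\E|X-\mu|\le1$, the latter
holds whenever the jumps of the unnormalized response $\varphi_{Y,D}$
are $o(\sigma_D)$. The term $B$ cannot be omitted in general: if $X$ is
a fair sign, $\mathbf{D}=[-1,1]$ and $\tY(d)=\mathbf{1}\{d=1\}$, then
$\theta=\Delta=0$ and $\beta_{\mathrm{ES}}=B=1/2$.

\end{document}
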